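# Multilevel neural simulation-based inference is minimax optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel neural simulation-based inference (SBI) trains a likelihood or posterior model on seed-matched runs of simulators that differ in cost and accuracy. Its existing guarantee bounds the variance of the training objective at one fixed network, and requires log-concave inputs and weakly differentiable simulators. However, such a bound does not say how accurate the trained network is, or whether another method would use the budget better. In this paper, we remove both requirements and make the bound uniform over the model. We then answer both questions for positive Hölder-smooth densities on a cube. We give a formula for the simulation budget needed to reach a given Kullback–Leibler risk, and show that minimising the multilevel objective attains it. A matching lower bound holds for all algorithms, including those that choose fidelities, parameters and seeds adaptively. The two bounds differ by a constant that does not depend on the number of simulators, their costs or their accuracies.

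## 1 Introduction

Simulation-based inference (SBI) fits models that can be sampled but whose likelihood cannot be evaluated (Cranmer et al., 2020). Neural SBI does so by training a conditional density on simulations, which becomes impractical when each simulation is expensive. Hikida, Bharti, Jeffrey and Briol (2025) proposed to estimate the training objective by multilevel Monte Carlo (MLMC), using generators $G^0,\dots,G^L$ of increasing fidelity.

Their main theorem concerns the terms $h_0,\dots,h_L$ of this estimator, computed from $n_0,\dots,n_L$ samples. It assumes (A1) a log-concave prior and base measure, (A2) generators in the Sobolev space $W^{1,4}$, and (A3) a model whose log-density has a locally Lipschitz gradient of linear growth. For each fixed network parameter $\phi$, it gives

$$
\operatorname{Var}[h_0(\phi)]\le \frac{K_0(\phi)}{n_0}\big(\|G^0\|_{W^{1,4}}^4+1\big),\qquad
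\operatorname{Var}[h_l(\phi)]\le \frac{K_l(\phi)}{n_l}\|G^l-G^{l-1}\|_{W^{1,4}}^2. \tag{1}
$$

This leaves three gaps. Simulators whose outputs jump as the seed varies are excluded. The trained network depends on the simulations, so (1) does not apply to it. Finally, there is no lower bound against which to judge the method.

We address these in turn. Theorem 1 proves (1) with $L^4$ norms in place of Sobolev norms, without log-concavity, and uniformly in $\phi$. Theorem 2 sharpens the uniform bound for smooth models and deduces a bound on the risk of the trained network. Theorem 3, our main result, shows that this risk bound is optimal. For densities of smoothness $s$ in dimension $D$, the minimax Kullback–Leibler risk is of order $\varepsilon^2$ at the budget

$$
\mathcal B(\varepsilon)=\varepsilon^{-2-D/s}\Big(\int_\varepsilon^1\sqrt{C_\varepsilon(t)}\,dt\Big)^2. \tag{2}
$$

Here $C_\varepsilon(t)$ is the cost of the cheapest simulator whose outputs are accurate to $t\varepsilon^{1/s}$ or whose density is accurate to $\varepsilon$. The formula identifies when low-fidelity simulations help. It also shows that choosing sample sizes to minimise the variance at a fixed network can waste a polynomial factor of the budget.

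## 2 Background

Section 2.1 sets out the estimation problem and earlier work on it. Section 2.2 defines the multilevel objective.

### 2.1 Simulation-based inference

Let $\theta\sim\pi$ be a parameter in $\mathbb R^{d_\Theta}$, and let $u_1,\dots,u_m\sim\mathbb U$ be seeds, all independent. A generator $G$ produces observations $x_j=G_\theta(u_j)\in\mathbb R^{d_{\mathcal X}}$. We collect these in

$$Z=(\theta,G_\theta(u_1),\dots,G_\theta(u_m))\in\mathcal Z\subseteq\mathbb R^D,\qquad D=d_\Theta+md_{\mathcal X}.$$

We write $|\cdot|$ for the Euclidean norm and $\|G\|_{L^r}$ for the norm in $L^r(\pi\times\mathbb U)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

**Neural likelihood and posterior estimation.** Neural likelihood estimation (NLE) fits $q_\phi(x\mid\theta)$, with $m=1$. Neural posterior estimation (NPE) fits $q_\phi(\theta\mid x_{1:m})$. In both cases we put $f_\phi=-\log q_\phi$ and call $\mathcal F=\{f_\phi:\phi\in\Phi\}$ the model. Let $f^*$ be the negative logarithm of the true conditional density. The error of a conditional density $q$ is

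$$\mathcal E(q)=\mathbb E[-\log q(Z)-f^*(Z)],$$

which is the averaged Kullback–Leibler (KL) divergence between the true likelihood or posterior and $q$. The risk of an estimator $\hat q$ is $\mathbb E\,\mathcal E(\hat q)$.

**Related work.** Frazier et al. (2024) study the accuracy of NLE and NPE with one simulator. Multi-fidelity alternatives to MLMC include transfer learning (Krouglova et al., 2026) and residual correction (Vu et al., 2026). The latter work bounds the posterior error by the errors of two fitted models, without a rate in the budget. Chao and Dobriban (2023) find minimax rates for pointwise density estimation from a single sample perturbed in Wasserstein distance. This resembles having access to a low-fidelity simulator only.

### 2.2 Multilevel Monte Carlo method

MLMC is due to Heinrich (2001) and Giles (2008). Define $Z^l$ like $Z$, with $G^l$ in place of $G$ and with the same parameter and seeds. For each $l$, draw $n_l$ fresh copies of $(\theta,u_{1:m})$, and let $Z^l_{l,i},Z^{l-1}_{l,i}$ be the two outputs of the $i$th copy. For a function $g$, set

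$$
\widehat Pg=\frac1{n_0}\sum_{i=1}^{n_0}g(Z^0_{0,i})+\sum_{l=1}^L\frac1{n_l}\sum_{i=1}^{n_l}\big[g(Z^l_{l,i})-g(Z^{l-1}_{l,i})\big],\qquad \nu(g)=\widehat Pg-\mathbb E g(Z^L).
$$

The objective of Hikida et al. (2025) is $\ell_{\rm MLMC}(\phi)=\widehat Pf_\phi$, and $h_l(\phi)$ is its term at level $l$. They take $G^L=G$. We also allow $G^L$ to be an approximation of $G$.

The closest work on MLMC for densities is by Giles, Nagapetyan and Ritter (2015, 2017), who bound the cost of smoothed estimators of univariate distribution functions and densities. We use their idea of truncating the strong error at the smoothing scale, and we likewise choose the coarsest level according to that scale. Bierig and Chernov (2016) fit exponential families to MLMC moment estimates. Sinha and Chakrabarty (2024) prove uniform convergence of finite-dimensional MLMC objectives. These are all upper bounds. Lower bounds are known for multilevel quadrature (Creutzig et al., 2009), but we know of no matching bounds for learning a density from a hierarchy of simulators.

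## 3 Methodology

We keep the objective $\ell_{\rm MLMC}$ and specify the levels, the sample sizes and the model. In this section $m=1$ and $\mathcal Z=[0,1]^D$.

Fix $s\ge1$ and put $s_0=\lceil s\rceil-1$. The Hölder norm $\|g\|_{C^s}$ is the largest supremum norm of a derivative of order at most $s_0$, plus the largest $(s-s_0)$-Hölder constant of a derivative of order $s_0$. We suppose that $Z$ has a density $p$ with $\|\log p\|_{C^s}\le\Lambda$, where $\Lambda>0$.

**Computational cost.** A finite or infinite sequence of generators is available. One call to $G^l$ costs $C_l$, where $0<C_0\le C_1\le\cdots$. Writing $p_l$ for the density of $Z^l$, we are given strong and weak error bounds

$$\|G^l-G\|_{L^2}\le\delta_l,\qquad \|p_l-p\|_2\le\eta_l. \tag{3}$$

The sequence $\delta_l$ is non-increasing with infimum zero. We allow $\eta_l=\infty$, in which case $Z^l$ need not have a density. The cost function in (2) is

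$$C_\varepsilon(t)=\min\{C_l:\ \delta_l\le t\varepsilon^{1/s}\ \text{ or }\ \eta_l\le\varepsilon\}.$$

**Levels and sample sizes.** Given $\varepsilon\in(0,1/4]$, put $k=\lceil\varepsilon^{-1/s}\rceil$, $r_i=2^{-i}$ and $\bar C_i=C_\varepsilon(r_i)$. Let $J$ satisfy $4\varepsilon\le r_J<8\varepsilon$. For $0\le i\le J$, let $l_i$ be the first level with $\delta_l\le r_i\varepsilon^{1/s}$ or $\eta_l\le\varepsilon$. We form $\ell_{\rm MLMC}$ from $G^{l_0},\dots,G^{l_J}$ with

$$n_i=\Big\lfloor\frac{\varepsilon^{-2-D/s}\,\Gamma_J\,r_i}{8\sqrt{\bar C_i}}\Big\rfloor,\qquad \Gamma_J=\sum_{i=0}^Jr_i\sqrt{\bar C_i}. \tag{4}$$

If a level is repeated, the corresponding correction is zero.

**Model.** Our upper bound applies to any model with bounded Hölder norms. The following model attains the optimal rate with no logarithmic loss. It has one layer of fixed features and trainable output weights, in the manner of log-spline models (Stone, 1990).

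Split $\mathcal Z$ into $k^D$ cubes $Q_j$ of side $1/k$ with centres $z_j$. Fix a smooth $\psi\ge0$ that equals one on $[-\frac12,\frac12]^D$ and is supported in $(-1,1)^D$. Let $(e_a)$ be an orthonormal basis of the polynomials of degree at most $s_0$ in $L^2([-\frac12,\frac12]^D)$. The features are

$$\Psi_{ja}(z)=\frac{\psi(k(z-z_j))}{\sum_i\psi(k(z-z_i))}\,e_a(k(z-z_j)).$$

Let $\mathcal S_k$ be the set of $g$ in their span with $\|g\|_{C^s}\le c_*\Lambda$, where $c_*$ is the constant in Lemma 2(iv). Define

$$\mathcal F_k=\Big\{f_g=-g+\log\!\int e^g\ :\ g\in\mathcal S_k\Big\},$$

with the integral taken over $x$ for NLE and over $\theta$ for NPE.

**Optimisation.** We take any measurable $\hat\phi$ that minimises $\ell_{\rm MLMC}$ to within $\varepsilon^2$. For NLE with $\mathcal F_k$ this is a convex problem. Indeed, the normalising term is convex in $g$ and depends only on $\theta$, so it cancels from every correction.

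## 4 Theory

We start with a direct strengthening of (1). Let $N(t,\mathcal F,\|\cdot\|)$ be the least number of balls of radius $t$ that cover $\mathcal F$. Define the seminorm

$$\|g\|_*=\sup_{z\in\mathcal Z}\frac{|\nabla g(z)|}{1+|\theta|+\sum_j|x_j|}.$$

**Theorem 1.** *Suppose that:*

- **(B1)** *$M:=(\mathbb E|\theta|^4)^{1/4}<\infty$, and the generators are measurable with $\|G^l\|_{L^4}\le S_l$.*
- **(B2)** *Each $f_\phi$ is continuously differentiable on a convex set $\mathcal Z$ containing all outputs, and $\|f_\phi\|_*<\infty$.*

*Put $v_0=4(1+M+mS_0)^4$ and, for $l\ge1$,*

$$v_l=m\big(1+M+\tfrac m2(S_l+S_{l-1})\big)^2\,\|G^l-G^{l-1}\|_{L^4}^2.$$

*Then $\operatorname{Var}[h_l(\phi)]\le\|f_\phi\|_*^2\,v_l/n_l$ for $0\le l\le L$. If $K=\sup_\phi\|f_\phi\|_*<\infty$, then, for a universal constant $c$,*

$$\mathbb E\sup_\phi\nu(f_\phi)^2\le c\Big(\int_0^K\sqrt{\log 2N(t,\mathcal F,\|\cdot\|_*)}\,dt\Big)^2\sum_{l=0}^L\frac{v_l}{n_l}.$$

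The proof is in Appendix A.1. Its first part is the usual Lipschitz argument of MLMC (Giles, 2008), adapted to linear growth. Assumption (B1) follows from (A1) and (A2). Assumption (B2) keeps the growth condition of (A3) and drops the Lipschitz gradient. Its convexity requirement holds for any model defined on a box or on the whole space. Since the $W^{1,4}$ norm dominates the $L^4$ norm, Theorem 1 implies (1) for all such models.

The gain is visible in the g-and-k example of Hikida et al. (2025). With a uniform seed, that generator is unbounded in $u\in(0,1)$ for a set of parameters of positive prior probability, so it is not in $W^{1,4}$. It grows at most quadratically in a Gaussian quantile, so (B1) holds.

Theorem 1 does not use the fact that similar networks make similar errors, which is needed for optimal rates. On the cube, we capture this at a resolution $k\in\mathbb N$. Let $\|g\|_{(k)}=\|g\|_\infty+\operatorname{Lip}(g)/k$ and $\omega_k(Y,Y')^2=\mathbb E\min\{1,k^2|Y-Y'|^2\}$. Define

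$$V_k=\frac1{n_0}+\sum_{l=1}^L\frac{\omega_k(Z^l,Z^{l-1})^2}{n_l},\qquad H_k=\Big(\int_0^1\sqrt{\log 2N(tk^{-s},\mathcal F,\|\cdot\|_{(k)})}\,dt\Big)^2,$$

and $b_k=\min\{\omega_k(Z,Z^L),\|p_L-p\|_2\}$. The second entry is infinite if $Z^L$ has no density, and $b_k=0$ if $G^L=G$. From now on, $c$ denotes a positive constant that depends only on $s,D,\Lambda$ and may change from line to line.

**Theorem 2.** *Let $s\ge1$ and suppose that:*

- **(C1)** *$Z,Z^0,\dots,Z^L$ lie in $[0,1]^D$, and $Z$ has a density $p$ with $|\log p|\le\Lambda$.*
- **(C2)** *Each $q_\phi$ is a conditional density on the cube, with $\|f_\phi\|_{C^s}\le\Lambda$.*

*Then, for every integer $k\ge1$,*

$$\mathbb E\sup_{\phi,\phi'}\frac{\nu(f_\phi-f_{\phi'})^2}{\|f_\phi-f_{\phi'}\|_2^2+k^{-2s}}\le c\,(k^D+H_k)V_k. \tag{5}$$

*Moreover, any measurable $\hat\phi$ that minimises $\ell_{\rm MLMC}$ to within $\tau$ satisfies*

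$$\mathbb E\,\mathcal E(q_{\hat\phi})\le3\inf_\phi\mathcal E(q_\phi)+2\tau+c\big[k^{-2s}+(k^D+H_k)V_k+b_k^2\big]. \tag{6}$$

The proof is in Appendix A.2. Assumption (C1) places no regularity on the low-fidelity simulators, whose outputs may even be discrete. The quantity $H_k$ measures the size of the model. For a network with $d_\Phi$ bounded weights and a Lipschitz parameterisation, it is at most $d_\Phi$ times a logarithm. If $s>1+D/2$, then $H_k\le ck^D$ for every model satisfying (C2), however many weights it has. Both facts are proved at the end of Appendix A.2.

We next show that (6) leads to the best possible use of a budget. An *algorithm with budget $B$* is a possibly randomised measurable rule that repeatedly chooses $(l,\theta,u)$ from its past observations, pays $C_l$, and observes $G^l_\theta(u)$. Whatever it observes, it spends at most $B$ and then returns a conditional density $\hat q$. This covers sequential SBI, active learning, transfer learning and any reuse of seeds. Only simulations are charged.

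**Theorem 3.** *Fix costs and tolerances as in Section 3. Let $m=1$, let $\pi$ be uniform on $[0,1]^{d_\Theta}$, and let $\mathbb U$ be uniform on $[0,1]^{d_{\mathcal X}}\times[0,1)$. Let $\mathcal G$ be the class of families $(G,G^0,G^1,\dots)$ such that:*

- **(D1)** *The generators are measurable, take values in $[0,1]^{d_{\mathcal X}}$, and satisfy (3).*
- **(D2)** *The density of $Z$ satisfies $\|\log p\|_{C^s}\le\Lambda$.*

*For both NLE and NPE, and for every $\varepsilon\in(0,1/4]$, the following hold.*

*(a) The design (4) costs at most $\mathcal B(\varepsilon)$. For every member of $\mathcal G$ and every model satisfying (C2), it gives*

$$\mathbb E\,\mathcal E(q_{\hat\phi})\le3\inf_\phi\mathcal E(q_\phi)+c\,(1+H_k/k^D)\,\varepsilon^2.$$

*With the model $\mathcal F_k$, it gives $\sup_{\mathcal G}\mathbb E\,\mathcal E(q_{\hat\phi})\le c\,\varepsilon^2$.*

*(b) Every algorithm with budget $\mathcal B(\varepsilon)$ has $\sup_{\mathcal G}\mathbb E\,\mathcal E(\hat q)\ge\varepsilon^2/c$. This remains true if both bounds in (3) are required in the supremum norm and every $p_l$ satisfies (D2).*

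The proofs are in Appendices A.3 and A.4. The constants do not depend on the number of levels or on $(C_l,\delta_l,\eta_l)$. The function $\mathcal B$ is decreasing and tends to infinity at zero. Hence the minimax risk at any budget $B\ge\mathcal B(1/4)$ is of order $\inf\{\varepsilon^2:\mathcal B(\varepsilon)\le B\}$.

## 5 Examples

We evaluate (2) in two settings. The calculations are in Appendix A.5.

### 5.1 Two simulators

**Corollary 1.** *In the setting of Theorem 3, let $G^1=G$ and $\|G^0-G\|_{L^2}\le\delta$, where $0<\delta\le1$ and $\eta_0=\infty$. Allow $n_0$ calls to $G^0$ and $n_1$ calls to $G^1$, where $n_0\ge n_1\ge1$. The minimax risk is of order*

$$n_0^{-\frac{2s}{2s+D}}+\min\Big\{\delta^{\frac{2s}{s+1}},\ \Big(\frac{\delta^2}{n_1}\Big)^{\frac{2s}{2s+D+2}},\ n_1^{-\frac{2s}{2s+D}}\Big\}.$$

There are three regimes. For $n_1\le\delta^{-D/(s+1)}$, the high-fidelity runs do not improve the order of the risk. For $n_1\ge\delta^{-(2s+D)}$, the low-fidelity runs do not improve it. Between these thresholds, and with enough low-fidelity runs, the combination beats either simulator alone.

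The corollary also shows that the variance at a fixed network can be a poor guide to sample sizes. Take $C_0=1$, $C_1=1/\varepsilon$ and $\delta=\varepsilon^{1/2+1/s}$, so that $\mathcal B(\varepsilon)\asymp\varepsilon^{-2-D/s}$. Minimising $1/n_0+\delta^2/n_1$ at fixed cost, in the manner of Theorem 2 of Hikida et al. (2025), gives $n_1/n_0\asymp\varepsilon^{1+1/s}$. By Corollary 1, risk $O(\varepsilon^2)$ requires $n_1\gtrsim\varepsilon^{-1-D/s}$. That allocation therefore costs at least a constant times $\varepsilon^{-1/s}\mathcal B(\varepsilon)$.

### 5.2 Geometric hierarchies

**Corollary 2.** *Let $C_l=2^{\gamma l}$, $\delta_l^2=2^{-\beta l}$ and $\eta_l=2^{-\alpha l}$ for all $l\ge0$, with fixed $\alpha,\beta,\gamma>0$. Put $\mu=\min\{1,\frac\beta{2\alpha}-\frac1s\}$. As $\varepsilon\to0$, the least budget that guarantees risk $\varepsilon^2$ on $\mathcal G$ is of order $\varepsilon^{-2-D/s-\gamma/\alpha}$ if $\mu\le0$. If $\mu>0$, it is of order*

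$$\varepsilon^{-2-\frac Ds-\frac{2\gamma}{\beta s}}\times\begin{cases}1,&\beta>\gamma,\\ \log^2(1/\varepsilon),&\beta=\gamma,\\ \varepsilon^{-2\mu(\gamma-\beta)/\beta},&\beta<\gamma.\end{cases}$$

This is an analogue for SBI of the MLMC complexity theorem (Giles, 2015), with a matching lower bound in every case. Consider $\alpha=\beta=\gamma=1$, the orders typical of the Euler–Maruyama scheme. By (6), ordinary training on the first level with $\eta_l\le\varepsilon$ reaches risk $O(\varepsilon^2)$ at cost $O(\varepsilon^{-3-D/s})$. For $s\le2$, no algorithm improves on this order over $\mathcal G$. For $s>2$, the optimal order is $\varepsilon^{-2-(D+2)/s}\log^2(1/\varepsilon)$.

## 6 Conclusion

The variance bound for multilevel neural SBI needs only moments of the differences between simulators. For smooth densities, a localised form of that bound controls the trained model. With suitable levels and sample sizes, no algorithm improves on its worst-case risk by more than a constant factor.

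Several limitations remain. Theorems 2 and 3 assume a cube and a density bounded above and below, and the design (4) uses the smoothness and the tolerances. The lower bound is for $m=1$ and uses generators that are irregular in their inputs, so it does not rule out faster rates under Sobolev bounds such as (A2). Finally, we assume that the objective is approximately minimised, and do not analyse gradient descent for non-convex models.

# Supplemental Material

Appendices A.1 and A.2 prove Theorems 1 and 2. Appendices A.3 and A.4 prove the two parts of Theorem 3, and Appendix A.5 proves the corollaries.

## A Proof of theoretical results

We use three standard facts. The first two are from van der Vaart and Wellner (1996, Corollary 2.2.5 and Theorem 2.7.1).

- **(F1) Dudley's inequality.** If a separable process $(Y_g)_{g\in\mathcal H}$ satisfies $\mathbb P(|Y_g-Y_{g'}|>t)\le2\exp(-t^2/2d(g,g')^2)$ for a semimetric $d$, then $(\mathbb E\sup_{g,g'}|Y_g-Y_{g'}|^2)^{1/2}\le c\int_0^{\operatorname{diam}\mathcal H}\sqrt{\log2N(t,\mathcal H,d)}\,dt$, with $c$ universal.
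- **(F2) Entropy of Hölder balls.** For $s>0$, the unit ball of $C^s([0,1]^D)$ is covered by $\exp(ct^{-D/s})$ supremum-norm balls of radius $t$.
- **(F3) Volume bound.** A subset of a ball of radius $\rho$ in an $n$-dimensional normed space is covered by $(1+2\rho/t)^n$ balls of radius $t$ centred in that subset.

### A.1 Proof of Theorem 1

We first prove a maximal inequality that treats all levels together. Fix $\bar z\in\mathcal Z$. Write $\Delta_0g=g(Z^0)-g(\bar z)$ and $\Delta_lg=g(Z^l)-g(Z^{l-1})$ for $l\ge1$.

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on a vector space of measurable functions. Suppose that $|\Delta_lg|\le\rho_l\|g\|$ for all $g$, where $\rho_l$ is a function of $(\theta,u_{1:m})$. If $\sup_{g\in\mathcal H}\|g\|\le K$, then, with $c$ universal,*

$$\mathbb E\sup_{g\in\mathcal H}\nu(g)^2\le c\Big(\int_0^K\sqrt{\log2N(t,\mathcal H,\|\cdot\|)}\,dt\Big)^2\sum_l\frac{\mathbb E\rho_l^2}{n_l}.$$

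*Proof.* We may assume that the right side is finite. The processes below are then continuous on a totally bounded set, and hence separable. Let the subscript $i$ denote the $i$th sample at a level, so that $\nu(g)=\sum_{l,i}(\Delta_{l,i}g-\mathbb E\Delta_lg)/n_l$. By symmetrisation,

$$\mathbb E\sup_g\nu(g)^2\le4\,\mathbb E\sup_gY_g^2,\qquad Y_g=\sum_{l,i}\xi_{l,i}\,\Delta_{l,i}g/n_l,$$

where the $\xi_{l,i}$ are independent fair signs. Condition on the simulations. By Hoeffding's inequality, $Y$ satisfies the hypothesis of (F1) with $d(g,g')=\widehat V^{1/2}\|g-g'\|$, where $\widehat V=\sum_{l,i}\rho_{l,i}^2/n_l^2$. Apply (F1) to $\mathcal H\cup\{0\}$ and take expectations, using $\mathbb E\widehat V=\sum_l\mathbb E\rho_l^2/n_l$. ∎

*Proof of Theorem 1.* Put $A(z)=1+|\theta|+\sum_j|x_j|$. Integrating the gradient along a segment, and using the convexity of $A$, gives

$$|g(z)-g(z')|\le\|g\|_*\,\tfrac12\big(A(z)+A(z')\big)\,|z-z'|.$$

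Take $\bar z=\mathbb EZ^0$, which lies in $\mathcal Z$ by convexity. Then $|\Delta_lg|\le\rho_l\|g\|_*$ with

$$\rho_0=\tfrac12\big(A(Z^0)+A(\bar z)\big)|Z^0-\bar z|,\qquad\rho_l=\tfrac12\big(A(Z^l)+A(Z^{l-1})\big)|Z^l-Z^{l-1}|.$$

By Minkowski's inequality, $\|A(Z^l)\|_{L^4}\le1+M+mS_l$ and $\|Z^l-Z^{l-1}\|_{L^4}^2\le m\|G^l-G^{l-1}\|_{L^4}^2$. By Jensen's inequality, $A(\bar z)\le1+M+mS_0$ and $\|Z^0-\bar z\|_{L^4}\le2(1+M+mS_0)$. The Cauchy–Schwarz inequality now gives $\mathbb E\rho_l^2\le v_l$ for every $l$.

The first claim follows from $\operatorname{Var}[h_l(\phi)]\le\mathbb E(\Delta_lf_\phi)^2/n_l$. The second follows from Lemma 1. ∎

### A.2 Proof of Theorem 2

We split each function into a combination of the features $\Psi_{ja}$ and a small remainder. The first part is controlled by one vector-valued variance, and the second by Lemma 1. Define the linear maps

$$w_{ja}(g)=k^D\int_{Q_j}g(z)\,e_a(k(z-z_j))\,dz,\qquad Sg=\langle w(g),\Psi\rangle,\qquad Rg=g-Sg.$$

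The following estimates are standard in local polynomial approximation.

**Lemma 2.** *With constants depending only on $s$ and $D$:*

*(i) $|\Psi(z)|\le c$ and $|\Psi(z)-\Psi(z')|\le c\min\{1,k|z-z'|\}$.*

*(ii) $|w(g)|^2\le k^D\|g\|_2^2$.*

*(iii) $\|Sg\|_{(k)}\le c\|g\|_\infty$ and $\|Rg\|_{(k)}\le ck^{-s}\|g\|_{C^s}$.*

*(iv) $\|Sg\|_{C^s}\le c_*\|g\|_{C^s}$.*

*Proof.* The denominator in $\Psi_{ja}$ is at least one on $\mathcal Z$. On $Q_i$, only the features of cubes touching $Q_i$ are non-zero, and their derivatives of order $n\le s_0+1$ are bounded by $ck^n$. This proves (i). Bessel's inequality on each cube proves (ii).

Let $Q_i^+$ be the union of the cubes touching $Q_i$, including $Q_i$. Since $|w_{ja}(g)|\le\sup_{Q_j}|g|$, every derivative of order $n\le s_0+1$ satisfies

$$\sup_{Q_i}|\partial^nSg|\le ck^n\sup_{Q_i^+}|g|. \tag{7}$$

This gives the first bound in (iii).

Now let $\|g\|_{C^s}=1$, and let $T$ be its Taylor polynomial of degree $s_0$ at $z_i$. On $Q_i^+$, we have $|\partial^n(g-T)|\le ck^{n-s}$ for $n\le s_0$, and $\operatorname{Lip}(g-T)\le ck^{1-s}$. The map $S$ reproduces polynomials of degree at most $s_0$, so

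$$Rg=(g-T)-S(g-T),\qquad Sg=T+S(g-T).$$

Applying (7) to $g-T$ on each cube yields, throughout $\mathcal Z$,

$$|\partial^nRg|\le ck^{n-s}\quad(n\le s_0),\qquad\operatorname{Lip}(Rg)\le ck^{1-s},\qquad|\partial^{s_0+1}Sg|\le ck^{s_0+1-s}.$$

The first two bounds complete (iii), and the first also bounds the derivatives of $Sg$ up to order $s_0$. The Hölder condition on $\partial^{s_0}Sg$ follows from the third bound at distances up to $1/k$. At larger distances it follows from $Sg=g-Rg$ and the first bound. This proves (iv). ∎

*Proof of Theorem 2.* We prove (5), bound the bias of the last level, and then compare $\hat\phi$ with a fixed $\phi$.

**Step 1: the uniform bound.** Independence and Lemma 2(i) give $\mathbb E|\nu(\Psi)|^2\le cV_k$, where $\nu$ acts on each coordinate.

Lemma 1 applies to $\|\cdot\|_{(k)}$ with $\rho_0=2$ and $\rho_l=2\min\{1,k|Z^l-Z^{l-1}|\}$. By Lemma 2(iii), the set $R\mathcal F$ has radius at most $ck^{-s}$ in this norm, and $R$ is $c$-Lipschitz. Therefore

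$$\mathbb E\sup_\phi\nu(Rf_\phi)^2\le ck^{-2s}H_kV_k.$$

For $g=f_\phi-f_{\phi'}$, the identity $g=Sg+Rg$ and Lemma 2(ii) give

$$|\nu(g)|\le W\big(\|g\|_2+k^{-s}\big),\qquad W:=k^{D/2}|\nu(\Psi)|+2k^s\sup_\phi|\nu(Rf_\phi)|. \tag{8}$$

Since $\mathbb EW^2\le c(k^D+H_k)V_k$, this proves (5).

**Step 2: the bias.** We claim that every $g=f_\phi-f_{\phi'}$ satisfies

$$|\mathbb E[g(Z)-g(Z^L)]|\le cb_k\big(\|g\|_2+k^{-s}\big)+cb_k^2. \tag{9}$$

If $b_k=\|p_L-p\|_2$, this is the Cauchy–Schwarz inequality. Suppose instead that $b_k=\omega_k(Z,Z^L)$. The event $|Z-Z^L|>1/k$ has probability at most $b_k^2$, so it contributes at most $4\Lambda b_k^2$. Off this event, Lemma 2(i) and (iii) give

$$|g(Z)-g(Z^L)|\le c\min\{1,k|Z-Z^L|\}\big(\bar w(Z)+k^{-s}\big),$$

where $\bar w(z)^2$ is the sum of $w_{ja}(g)^2$ over all $a$ and all $j$ with $|z-z_j|_\infty\le2/k$. By (C1) and Lemma 2(ii),

$$\mathbb E\,\bar w(Z)^2\le e^\Lambda(4/k)^D|w(g)|^2\le c\|g\|_2^2.$$

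The Cauchy–Schwarz inequality then gives (9).

**Step 3: the risk.** Let $y=f_\phi-f^*$. By (C1), $|f^*|\le2\Lambda$, so $|y|\le3\Lambda$. Since $q_\phi$ is normalised, $\mathbb Ee^{-y(Z)}=1$, and hence $\mathcal E(q_\phi)=\mathbb E[y(Z)+e^{-y(Z)}-1]$. The integrand is comparable to $y^2$, and $p$ is bounded above and below. Thus

$$c^{-1}\|f_\phi-f^*\|_2^2\le\mathcal E(q_\phi)\le c\|f_\phi-f^*\|_2^2. \tag{10}$$

Fix $\phi$ and put $g=f_{\hat\phi}-f_\phi$. Then

$$
\begin{aligned}
\mathcal E(q_{\hat\phi})-\mathcal E(q_\phi)=\int g\,p
&\le\tau+(W+cb_k)\big(\|g\|_2+k^{-s}\big)+cb_k^2\\
&\le\tau+\tfrac12\big(\mathcal E(q_{\hat\phi})+\mathcal E(q_\phi)\big)+c\big(W^2+b_k^2+k^{-2s}\big).
\end{aligned}
$$

Here the first inequality uses $\widehat Pg\le\tau$, (8) and (9). The second uses Young's inequality and the bound $\|g\|_2^2\le c(\mathcal E(q_{\hat\phi})+\mathcal E(q_\phi))$ from (10). Rearranging, taking expectations and minimising over $\phi$ proves (6). ∎

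**Bounds on $H_k$.** Suppose that $\Phi$ lies in a ball of radius $\rho$ in $\mathbb R^{d_\Phi}$ and that $\|f_\phi-f_{\phi'}\|_{(1)}\le K_\Phi|\phi-\phi'|$. Then (F3) gives $H_k\le cd_\Phi\log(2+K_\Phi\rho k^s)$.

Alternatively, let $s>1$. Use (F2) to cover the functions in $\mathcal F$ to accuracy $tk^{-s}/c$ and their first derivatives to accuracy $tk^{1-s}/c$. For $t\le1$, this gives

$$\log N(tk^{-s},\mathcal F,\|\cdot\|_{(k)})\le ck^Dt^{-D/(s-1)}.$$

The square root is integrable when $s>1+D/2$, and then $H_k\le ck^D$.

### A.3 Proof of Theorem 3(a)

Write $h=\varepsilon^{1/s}$, so that $1\le kh\le2$. Put $\Gamma=\int_\varepsilon^1\sqrt{C_\varepsilon(t)}\,dt$.

**Step 1: the cost.** For $0\le i\le J$, the interval $[r_i/2,r_i]$ lies in $[\varepsilon,1]$, and $C_\varepsilon\ge\bar C_i$ on it. Hence $\Gamma_J\le2\Gamma$. The cost of the design is therefore at most

$$2\sum_{i=0}^Jn_i\bar C_i\le\tfrac14\varepsilon^{-2-D/s}\Gamma_J^2\le\mathcal B(\varepsilon).$$

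**Step 2: the variance and bias.** Since $\Gamma_J\ge r_i\sqrt{\bar C_i}$, the number inside the floor in (4) is at least $\varepsilon^{-2}r_i^2/8\ge2$. So $n_i$ is at least half of that number.

If $l_i\ne l_{i-1}$, then $\eta_{l_{i-1}}>\varepsilon$, and so $\delta_{l_i}\le\delta_{l_{i-1}}\le2r_ih$. In all cases, then, $\omega_k(Z^{l_i},Z^{l_{i-1}})\le4r_ikh\le8r_i$. It follows that

$$V_k\le64\sum_{i=0}^J\frac{r_i^2}{n_i}\le1024\,\varepsilon^{2+D/s}.$$

The definition of $l_J$ gives $b_k\le\max\{r_Jkh,\varepsilon\}\le16\varepsilon$. Substituting these bounds into (6), with $k^{-s}\le\varepsilon$ and $k^D\le2^D\varepsilon^{-D/s}$, proves the first claim.

**Step 3: the model $\mathcal F_k$.** Bounded subsets of $C^s$ remain bounded under exponentiation, under integration over some coordinates, and under the logarithm when they are bounded away from zero. So $\mathcal F_k$ satisfies (C2), with $\Lambda$ replaced by a larger constant depending on $s,D,\Lambda$.

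By Lemma 2(iv), $g=S\log p$ belongs to $\mathcal S_k$. Since $f^*=-\log p+\log\int p$, Lemma 2(iii) gives $\|f_g-f^*\|_\infty\le2\|R\log p\|_\infty\le ck^{-s}$. By (10), the approximation error is at most $c\varepsilon^2$.

It remains to bound $H_k$. For $g,g'\in\mathcal S_k$, we have $\|f_g-f_{g'}\|_\infty\le2\|g-g'\|_\infty$. In the variables that are not integrated out, $\nabla\log\int e^g=\int(\nabla g)e^{-f_g}$. Together these imply

$$\|f_g-f_{g'}\|_{(k)}\le c\|g-g'\|_{(k)}.$$

By (F2), $\mathcal S_k$ splits into at most $e^{ck^D}$ sets of supremum-norm diameter at most $k^{-s}$. By Lemma 2(iii), each has $\|\cdot\|_{(k)}$-diameter at most $ck^{-s}$. These sets lie in a space of dimension at most $ck^D$, so (F3) gives

$$\log N(tk^{-s},\mathcal F_k,\|\cdot\|_{(k)})\le ck^D\log(e/t),\qquad0<t\le1.$$

Hence $H_k\le ck^D$, which proves the second claim. ∎

### A.4 Proof of Theorem 3(b)

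We build a simulator that moves a uniform point by random steps of decreasing size. Cheap simulators omit the small steps. Within each cube $Q_j$, the biases of all the steps are governed by one unknown sign $\sigma_j$. The biases add up in the target density, but the information in a call is bounded in proportion to its cost.

The testing argument is the method of Assouad (1983), applied to adaptive designs as in Arias-Castro et al. (2013). We handle chosen seeds by the lazy sampling of random permutations used in cryptography (Bellare and Rogaway, 2006).

Keep $h,k,r_i,\bar C_i$ and $\Gamma$ as above. Let $\kappa\in(0,1/56]$ be a constant to be fixed in Step 3. Until then, the constants $c$ do not depend on $\kappa$.

**Step 1: the biases.** Let $J'$ be the first index with $r_{J'}\le\varepsilon$. The intervals $[r_i,2r_i]$, $1\le i\le J'$, cover $[\varepsilon,1]$, so $\Gamma\le\sum_{i=1}^{J'}r_i\sqrt{\bar C_i}$.

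Select $I\subseteq\{1,\dots,J'\}$ by keeping $1$, and then keeping each index whose cost $\bar C_i$ is at least four times that of the last index kept. A kept index $i$ and the discarded indices directly after it contribute at most $4r_i\sqrt{\bar C_i}$ to the sum. Thus

$$\Gamma\le4\Gamma_I,\qquad\Gamma_I:=\sum_{i\in I}r_i\sqrt{\bar C_i}.$$

Define

$$\lambda_i=\kappa\varepsilon\sqrt{\bar C_i}/\Gamma_I,\qquad I_l=\{i\in I:\ \delta_l\le r_ih\ \text{ or }\ \eta_l\le\varepsilon\}.$$

Each $I_l$ is an initial segment of $I$, and $\bar C_i\le C_l$ for $i\in I_l$. The $\lambda_i$ at least double along $I$, and $\lambda_i\le\kappa\varepsilon/r_i\le2\kappa$. Therefore

$$\sum_{i\in I}r_i\lambda_i=\kappa\varepsilon,\qquad\sum_{i\in I}\lambda_i\le4\kappa\le\tfrac12,\qquad\sum_{i\in I_l}\lambda_i^2\le\frac{4\kappa^2\varepsilon^2C_l}{3\Gamma_I^2}\le22\kappa^2k^D\frac{C_l}{\mathcal B(\varepsilon)}. \tag{11}$$

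The last inequality uses $\Gamma\le4\Gamma_I$, (2) and $\varepsilon^{-D/s}\le k^D$.

**Step 2: the generators.** Fix a non-zero smooth function $\chi(\theta,x)=\chi_1(\theta)\chi_2(x)$ supported in $(-\frac14,\frac14)^D$, with $|\chi_1|\le1$, $\int\chi_1=0$ and $0\le\chi_2\le1$. For $\sigma\in\{-1,0,1\}^{k^D}$, put $\chi_\sigma(z)=\sum_j\sigma_j\chi(k(z-z_j))$. By (11),

$$\mu_\sigma(\xi\mid z)=2^{-|I|}\Big(1+\chi_\sigma(z)\sum_{i\in I}\lambda_i\xi_i\Big) \tag{12}$$

is a probability distribution on $\{-1,1\}^I$. Its marginal on a subset of $I$ has the same form, with $I$ replaced by that subset. Order $\{-1,1\}^I$, and let $\Xi_\sigma(z,\cdot)$ be the quantile function of (12).

Fix a large integer $N$. Partition $\mathcal Z$ into $N^D$ equal cubes, called *tiles*, and $[0,1)$ into $N$ equal intervals. A *box* is the product of a tile and an interval. Assign to each tile a permutation of the intervals, acting by translation, and let $\Pi$ denote this collection.

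Write a seed as $u=(y,v)$, with $y\in[0,1]^{d_{\mathcal X}}$ and $v\in[0,1)$. Put $z=(\theta,y)$, let $\tilde v$ be the image of $v$ under the permutation of the tile containing $z$, and set $\xi=\Xi_\sigma(z,\tilde v)$. For every fixed $\Pi$, the law of $\xi$ given $z$ is exactly (12).

Let $\mathbf e$ be the unit vector along the first coordinate of $x$. Let $\operatorname{fold}$ reflect that coordinate back into $[0,1]$ at the endpoints. For $A\subseteq I$, define

$$G^A_\theta(u)=\operatorname{fold}(y+d_A\mathbf e/k),\qquad d_A=\tfrac14\sum_{i\in A}r_i\xi_i\in[-\tfrac14,\tfrac14].$$

Our family is $G=G^I$ and $G^l=G^{I_l}$.

**Step 3: membership of $\mathcal G$.** If $I_l=I$, then $G^l=G$ and (3) is trivial. Otherwise, let $i$ be the first element of $I\setminus I_l$. Since $\operatorname{fold}$ is 1-Lipschitz, $|G^l-G|\le r_i/(2k)\le r_ih<\delta_l$ everywhere.

We now compute the density of $(\theta,G^A_\theta(u))$ from (12). Adding an independent symmetric shift to a uniform variable and folding preserves the uniform law. So the constant term in (12) contributes the density $1$. On the support of $\chi_\sigma$, the shifted point stays in its cube $Q_j$ and no folding occurs. The density is therefore

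$$p^A_\sigma(z)=1+\sum_j\sigma_j\,\zeta_A(k(z-z_j)),\qquad\zeta_A(z)=\sum_{i\in A}\lambda_i\,\mathbb E_0\big[\xi_i\,\chi(z-d_A\mathbf e)\big],$$

where $\mathbb E_0$ averages over independent fair signs. The function $\zeta_A$ is supported in $(-\frac12,\frac12)^D$.

Flipping $\xi_i$ changes $d_A$ by $r_i/2$. By the mean value theorem and (11), all derivatives of $\zeta_A$ of order at most $s_0+1$ are bounded by $c\sum_ir_i\lambda_i=c\kappa\varepsilon$. Hence

$$\|p_\sigma^A-1\|_\infty\le c\kappa\varepsilon,\qquad\|p^A_\sigma-1\|_{C^s}\le c\kappa\varepsilon k^s\le c\kappa.$$

Fix $\kappa$, depending only on $s,D,\Lambda$, so small that $\|\log p_\sigma^A\|_{C^s}\le\Lambda$ and $\|p_\sigma^A-1\|_\infty\le\varepsilon/2$ for all $A$ and $\sigma$. If $I_l\ne I$, then $\|p_l-p\|_\infty\le\varepsilon<\eta_l$. So every pair $(\sigma,\Pi)$ gives a member of $\mathcal G$ with the additional properties stated in (b).

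We need two more facts about $p_\sigma=p_\sigma^I$ and $\zeta=\zeta_I$. First, both marginals of $p_\sigma$ are uniform. This holds for $\theta$ by construction, and for $x$ because $\int\chi_1=0$. Second, since $\mathbb E_0[\xi_id_I]=r_i/4$,

$$\int\zeta(\theta,x)\,\chi_1(\theta)\,\langle x,\mathbf e\rangle\,d\theta\,dx=\frac{\kappa\varepsilon}4\int\chi_1^2\int\chi_2.$$

The test function is bounded by one on the support of $\zeta$, so

$$\|\zeta\|_1\ge\varepsilon/c. \tag{13}$$

**Step 4: chosen seeds.** Fix an algorithm with budget $\mathcal B(\varepsilon)$. It makes at most $T=\mathcal B(\varepsilon)/C_0$ calls. In the *real experiment*, the permutations in $\Pi$ are independent and uniform.

In the *ideal experiment*, each box $b$ instead receives an independent uniform variable $U_b$ and the signs $\xi^b=\Xi_\sigma(z_b,U_b)$, where $z_b$ is the centre of its tile. A call $(l,\theta,y,v)$ in box $b$ is answered by the formula for $G^{I_l}$, using the signs $\xi^b$.

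We couple the two experiments by drawing $U_b$ when $b$ is first visited. The permutation of its tile then sends the interval of $b$ to the interval containing $U_b$. If that interval is already taken, we choose uniformly among the free intervals and declare failure. In either case the image is uniform among the free intervals, so $\Pi$ has the correct law.

The cumulative probabilities of (12) are Lipschitz in $z$, with a constant $K'$ that does not depend on $N$ or $\sigma$. We also declare failure if $U_b$ is within $(1+K'\sqrt D)/N$ of one of their values at $z_b$. If there is no failure, the real signs equal $\xi^b$ throughout every visited box, and the two runs return the same $\hat q$. The probability of failure is at most

$$\frac TN\Big(T+2^{|I|+2}(1+K'\sqrt D)\Big).$$

Choose $N$ so that this is at most $1/8$.

**Step 5: the information bound.** In the ideal experiment, let a call at level $l$ in box $b$ disclose, in increasing order of $i$, those signs $\xi^b_i$ with $i\in I_l$ that have not yet been disclosed. The answer is determined by the call and the disclosed signs. Let $P_\sigma$ be the joint law of the algorithm's internal randomness and all disclosed signs.

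The boxes are independent and each $I_l$ is an initial segment. So, given the past, a newly disclosed sign $\xi_i^b$ has mean

$$\frac{\lambda_i\chi_\sigma(z_b)}{1+\chi_\sigma(z_b)\sum_{i'\in I,\,i'<i}\lambda_{i'}\xi^b_{i'}},$$

which is at most $2\lambda_i$ in absolute value by (11).

For $\sigma\in\{-1,1\}^{k^D}$, let $\sigma^{(j)}$ be $\sigma$ with its $j$th entry set to zero. This change makes the sign fair if $z_b$ is in the interior of $Q_j$, and otherwise leaves its conditional law unchanged. The KL divergence of a sign from a fair sign is at most its squared mean. The chain rule therefore gives

$$\sum_j\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^{(j)}})\le4\,\mathbb E_\sigma\sum_{\text{calls}}\ \sum_{i\in I_l}\lambda_i^2\le88\kappa^2k^D.$$

Here $l$ is the level of the call, and the last step uses (11) and the budget constraint. By the inequalities of Pinsker and Jensen,

$$k^{-D}\sum_j\mathrm{TV}(P_\sigma,P_{\sigma^{(j)}})\le\sqrt{44}\,\kappa\le\tfrac18. \tag{14}$$

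**Step 6: the risk.** Draw $\sigma$ uniformly from $\{-1,1\}^{k^D}$, independently of $\Pi$. Both marginals of $p_\sigma$ are uniform. So, for NLE and NPE alike, $\hat q$ is a probability density on $\mathcal Z$ and $\mathcal E(\hat q)=\mathrm{KL}(p_\sigma\|\hat q)$.

Let $\hat\sigma_j$ be the sign for which $1+\hat\sigma_j\zeta(k(\cdot-z_j))$ is closer to $\hat q$ in $L^1(Q_j)$, taking $+1$ in case of a tie. If $\hat\sigma_j\ne\sigma_j$, the triangle inequality gives

$$\int_{Q_j}|\hat q-p_\sigma|\ge k^{-D}\|\zeta\|_1.$$

The law $P_{\sigma^{(j)}}$ does not depend on $\sigma_j$, so under it the probability of $\hat\sigma_j\ne\sigma_j$ averages to $1/2$. By (14), the error probability averaged over $j$ and $\sigma$ is at least $3/8$ in the ideal experiment. By Step 4, it is at least $1/4$ in the real experiment.

Averaging over $\sigma$, $\Pi$ and the algorithm's randomness, we obtain

$$\mathbb E\,\mathcal E(\hat q)\ge\tfrac12\big(\mathbb E\|\hat q-p_\sigma\|_1\big)^2\ge\tfrac1{32}\|\zeta\|_1^2\ge\varepsilon^2/c.$$

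Here the first step uses the inequalities of Pinsker and Jensen, and the last uses (13). At least one of the finitely many pairs $(\sigma,\Pi)$ has risk no smaller than this average. ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Assign the costs $C_0=1/n_0$ and $C_1=1/n_1$. Every algorithm with budget $1$ respects the limits on calls, and every algorithm that respects them has budget $2$. Up to absolute constants, (2) reads

$$\sqrt{\mathcal B(\varepsilon)}\asymp\varepsilon^{-1-\frac D{2s}}\Big[n_0^{-1/2}+n_1^{-1/2}\big(\min\{1,\delta\varepsilon^{-1/s}\}-\varepsilon\big)_+\Big].$$

Let $\varepsilon_0^2,\dots,\varepsilon_3^2$ be the four expressions in the corollary, in order, and put $\rho=\max\{\varepsilon_0,\min(\varepsilon_1,\varepsilon_2,\varepsilon_3)\}\le1$. After multiplying out, the first term of the display is $(\varepsilon_0/\varepsilon)^{1+D/(2s)}$. The second term vanishes for $\varepsilon\ge\varepsilon_1$. It is always at most

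$$\min\big\{(\varepsilon_2/\varepsilon)^{1+(D+2)/(2s)},\ (\varepsilon_3/\varepsilon)^{1+D/(2s)}\big\},$$

and it is at least half of this quantity when $\varepsilon\le\varepsilon_1/2$.

Hence, for a large absolute constant $A\ge4$, we have $\mathcal B(\rho/A)\ge2$, and $\mathcal B(A\rho)\le1$ whenever $A\rho\le1/4$. Theorem 3 then shows that the minimax risk is of order $\rho^2$. If $A\rho>1/4$, the upper bound follows instead by returning the uniform density, whose error is at most $2\Lambda\le c\rho^2$. ∎

*Proof of Corollary 2.* For $\varepsilon\le t\le1$, up to a factor $2^\gamma$,

$$C_\varepsilon(t)\asymp\min\big\{(t\varepsilon^{1/s})^{-2\gamma/\beta},\ \varepsilon^{-\gamma/\alpha}\big\}=\varepsilon^{-\frac{2\gamma}{\beta s}}\max\{t,\varepsilon^\mu\}^{-2\gamma/\beta}.$$

If $\mu\le0$, this equals $\varepsilon^{-\gamma/\alpha}$ for all such $t$. If $\mu>0$, the integral $\int_\varepsilon^1\max\{t,\varepsilon^\mu\}^{-\gamma/\beta}dt$ is of order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{-\mu(\gamma-\beta)/\beta}$, according as $\beta>\gamma$, $\beta=\gamma$ or $\beta<\gamma$.

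So $\mathcal B(\varepsilon)$ has the stated order. That order is unchanged when $\varepsilon$ is multiplied by a constant, and the result follows from Theorem 3. ∎
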